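# INFINE AND AFFINE CONSTRAINTS IN COERCIVE VECTOR OPTIMISATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when infine equality constraints become affine after a global change of variables. We consider $m$ coercive objectives on $\mathbb R^n$ subject only to $l$ irredundant infine equations, and assume that Kuhn-Tucker points are efficient for every right-hand side. For locally Lipschitz data, all nonempty feasible sets are then contractible. The smooth constraint maps which can occur are exactly the trivial bundles whose fibre is the interior of a compact contractible manifold. For smooth nondegenerate problems, these assumptions force the constraints to be affine in suitable coordinates if and only if $n-l\le3$ or $m<n-l$.

## 1. Introduction

In a convex program the objectives are convex and the equality constraints are affine. The theory of invexity weakens both requirements while keeping the sufficiency of the Kuhn-Tucker conditions. This paper examines how much freedom is gained on the side of the equalities. Let $f=(f_1,\dots,f_m)$ and $h=(h_1,\dots,h_l)$ be locally Lipschitz on $\mathbb R^n$. Put $\Omega=h(\mathbb R^n)$ and $k=n-l$. For $a\in\Omega$ consider the problem

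$$(\mathrm{VOP})_a\qquad\text{Minimise } f(x)\ \text{ subject to }\ x\in S_a:=\{x\in\mathbb R^n: h(x)=a\}.$$

Invexity goes back to Hanson [7]. Martin [12] found the variant which holds exactly when all Kuhn-Tucker points are optimal. Sach, Lee and Kim introduced infine functions to deal with equalities [20], and extended Martin's theorem to efficient solutions of nonsmooth problems [21]. In [21, Remark 4.2] the distinction which calls for infine functions is compared with that between convex and linear functions. We ask whether this is more than an analogy: *are the infine constraints of such a problem affine in some global coordinates?*

Infineness alone is not enough. The polynomial $x_1(1-x_1x_2)$ of Broughton [4] has no critical point and is therefore infine, but its zero set has three components. We show that the objective rules this out, provided that it is coercive and that Kuhn-Tucker points are efficient for every $a\in\Omega$.

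Under these assumptions, and with redundant equations removed, Section 3 proves that $\Omega$ and all the sets $S_a$ are contractible. Section 4 determines all smooth maps $h$ which can occur. It also shows that $h$ is a linear projection in suitable coordinates in three cases:

1. $h$ is smooth and $k\le3$;
2. the data are real analytic and one of the problems is KT-invex-infine;
3. the data are smooth, one of the problems is nondegenerate (Definition 4.2), and $m<k$.

Section 5 shows that, for every $k\ge4$, analyticity cannot be weakened to smoothness in case 2, nor KT-invex-infineness to KT-pseudoinvex-infineness. It also shows that case 3 fails for every $m\ge k\ge4$. Thus the number of objectives decides whether the constraints must be affine.

The closest results known to us concern scalar objectives. Thoma, Shen and He [24] study the connectedness of sublevel sets of invex functions. Boumal, Criscitiello and Rebjock [3] give a global normal form for smooth functions satisfying a global Polyak-Łojasiewicz inequality, and contractible manifolds other than Euclidean space occur there as sets of minimisers. We assume no such inequality, and our conclusions concern the constraint map.

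Several of our tools are borrowed. Controlling fibres at infinity by an auxiliary proper function is familiar from singularity theory [16], and Rabier [19] obtains fibrations from a quantitative condition on the derivative. The spectral sequence argument in Section 3 is that of Borel and Serre [2]. The use of transversality for Pareto sets goes back to Smale [22]. The manifolds in Section 5 come from the constructions of Newman [17], Mazur [13] and Gordon [6].

## 2. Preliminaries

For vectors, $y\leqq y'$ and $y<y'$ are understood componentwise. A point $x_0\in S_a$ is *efficient* if no $x\in S_a$ satisfies $f(x)\leqq f(x_0)$ and $f(x)\ne f(x_0)$. It is *weakly efficient* if no $x\in S_a$ satisfies $f(x)<f(x_0)$. We call $f$ *coercive* if every $f_i(x)\to+\infty$ as $\|x\|\to\infty$. Smooth means $C^\infty$, and $\partial$ applied to a function denotes the Clarke subdifferential [5].

A point $x$ is a *Kuhn-Tucker point* (of the problem with $a=h(x)$) if there are $\lambda>0$ and $r\in\mathbb R^l$ such that

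$$0\in\sum_i\lambda_i\partial f_i(x)+\sum_s r_s\partial h_s(x).\tag{2.1}$$

Following [20, 21], $h$ is *infine* if for all $x,x_0\in\mathbb R^n$ and $w_s\in\partial h_s(x_0)$ there is $\eta$ such that

$$h_s(x)-h_s(x_0)=\langle w_s,\eta\rangle\qquad(s=1,\dots,l).$$

The pair $(f;h)$ is *invex-infine* if, given also $u_i\in\partial f_i(x_0)$, the vector $\eta$ can be chosen so that in addition $f_i(x)-f_i(x_0)\ge\langle u_i,\eta\rangle$ for all $i$. We call $h$ *irredundant* if no nontrivial linear combination of its components is constant.

LEMMA 2.1. *The map $h$ is infine and irredundant if and only if*

$$0\notin\sum_s r_s\partial h_s(x)\quad\text{for all }x\in\mathbb R^n\text{ and }r\ne0.\tag{R}$$

PROOF. If $h$ is infine and $\sum r_sw_s=0$ with $w_s\in\partial h_s(x_0)$, then $\sum r_sh_s$ is constant. So irredundancy gives (R). Conversely, under (R) the vectors $w_s$ are always linearly independent, so $\eta$ exists. If $\sum r_sh_s$ is constant, the sum rule gives $0\in\sum r_s\partial h_s(x)$, whence $r=0$. ∎

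Our assumption on the pair is the following.

(P) *For every $a\in\Omega$, every Kuhn-Tucker point of $(\mathrm{VOP})_a$ is efficient.*

REMARK 2.1. By [21, Theorem 4.1′], (P) says that all the problems $(\mathrm{VOP})_a$ are GKT-pseudoinvex-infine at all their feasible points. For smooth data this is the same as being KT-pseudoinvex-infine.

If $(f;h)$ is invex-infine, then a solution of (2.1) minimises $\langle\lambda,f\rangle+\langle r,h\rangle$ on $\mathbb R^n$, so (P) holds.

We use only one consequence of KT-invex-infineness [21, Definition 4.2 and Theorem 4.2]. If a smooth problem $(\mathrm{VOP})_a$ has this property at all feasible points, then every critical point of $\sum f_i$ on $S_a$ is a global minimiser on $S_a$.

We also need two ways of recognising Euclidean space. Let $F$ be a smooth $k$-manifold without boundary.

(E1) If every compact subset of $F$ lies in an open set diffeomorphic to $\mathbb R^k$, then $F$ is diffeomorphic to $\mathbb R^k$ (Brown and Stallings; see [14]).

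(E2) If $k\ge5$ and $F$ is contractible and simply connected at infinity, then $F$ is diffeomorphic to $\mathbb R^k$. This applies to any product of two contractible manifolds without boundary, of positive dimensions whose sum is at least five (Stallings [23]).

## 3. A fibration theorem

In this section $f$ and $h$ are locally Lipschitz, $f$ is coercive, and (R) and (P) hold. Put $\varphi=\sum f_i$. For a fixed $a\in\Omega$ let $U_t$ be the closed ball of radius $t$ about $a$.

LEMMA 3.1. *There are $\varepsilon>0$ and $C\in\mathbb R$ such that $U_{4\varepsilon}\subset\Omega$ and $\varphi<C$ at every Kuhn-Tucker point in $h^{-1}(U_{4\varepsilon})$.*

PROOF. Let $B$ be a closed ball about a point of $S_a$. By (R), all matrices in the generalised Jacobian of $h$ are surjective. Hence $h(B)\supset U_{4\varepsilon}$ for some $\varepsilon>0$ by the open mapping theorem of [18].

Let $\beta$ be an upper bound for all the $f_i$ on $B$. An efficient point $x$ with $h(x)\in U_{4\varepsilon}$ satisfies $\min_i f_i(x)\le\beta$. By coercivity such points lie in a compact set, and the claim follows from (P). ∎

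LEMMA 3.2. *Let $T>C$ and $K=\{x:\varphi(x)\le T,\ h(x)\in U_\varepsilon\}$. There is a continuous map $R:K\times U_\varepsilon\to K$ such that $h(R(x,b))=b$ and $R(x,h(x))=x$.*

PROOF. Let $K'=\{x:\varphi(x)\le T+1,\ h(x)\in U_{4\varepsilon}\}$. For $x\in K'$ and $\|r\|=1$ consider the compact convex sets

$$A(x,r)=\sum r_s\partial h_s(x),\qquad B(x)=\sum\partial f_i(x).$$

By (R), $0\notin A(x,r)$. If $\varphi(x)\ge C$, then $x$ is not a Kuhn-Tucker point, so $0\notin\operatorname{co}(B(x)\cup-A(x,r))$. Strict separation, upper semicontinuity and a partition of unity give a smooth map $X(x,r)$, bounded by some $L$, such that for $x\in K'$

$$\langle w,X(x,r)\rangle>1\quad\text{for all }w\in A(x,r),\tag{3.1}$$

$$\langle u,X(x,r)\rangle<0\quad\text{for all }u\in B(x),\text{ if }\varphi(x)\ge C.\tag{3.2}$$

For $(x,b)\in K\times U_\varepsilon$ with $h(x)\ne b$ solve

$$\dot z=X\Big(z,\frac{b-h(z)}{\|b-h(z)\|}\Big),\qquad z(0)=x.$$

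The right-hand side is locally Lipschitz in $(z,b)$ as long as $h(z)\ne b$. For almost every $t$, the derivative of $h_s(z(t))$ equals $\langle w_s,\dot z\rangle$ for some $w_s\in\partial h_s(z)$, and similarly for $f_i$. Thus, while $z\in K'$, the residual $\|b-h(z)\|$ decreases at rate at least one by (3.1), and $\varphi(z)\le T$ by (3.2). In particular $h(z)\in U_{3\varepsilon}$, so $z$ cannot leave $K'$.

The trajectory therefore reaches a point $R(x,b)\in K\cap S_b$ in finite time, and

$$\|R(x,b)-z(t)\|\le L\|b-h(z(t))\|.$$

Set $R(x,h(x))=x$. The last estimate and the continuous dependence of solutions on $(x,b)$ show that $R$ is continuous. ∎

THEOREM 3.1. *Let $f$ and $h$ be locally Lipschitz, let $f$ be coercive, and assume* (R) *and* (P). *Then*

(1) *$\Omega$ is open and $h:\mathbb R^n\to\Omega$ is a Serre fibration;*

(2) *$\Omega$ and all the sets $S_a$, $a\in\Omega$, are contractible;*

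(3) *if $(f;h)$ is invex-infine, then $\Omega$ is convex.*

PROOF. (1) Openness follows from Lemma 3.1. Let $b(p,t)$ be a homotopy in $U_\varepsilon$, with $p$ in a cube, and let $x(p)$ lift $b(p,0)$. For large $T$, the map $R(x(p),b(p,t))$ lifts the homotopy. A map which is a Serre fibration locally on its base is a Serre fibration.

(2) The maps $R(\cdot,a)$ retract neighbourhoods of points of $S_a$ into $S_a$. Hence the closed set $S_a$ is locally contractible, and so is a Euclidean neighbourhood retract.

Each component of $S_a$ is open and closed in $S_a$, and $\varphi$ attains a minimum on it. By the multiplier rule [5, Theorem 6.1.1] and (R), the minimiser is a Kuhn-Tucker point. So every component meets the compact set $S_a\cap\{\varphi\le C\}$, and there are finitely many components. The exact homotopy sequence shows that $\pi_1(\Omega)$ is finite.

Lift $h$ to the universal cover $\tilde\Omega$. The lift is a Serre fibration whose fibre $F_0$ is a component of $S_a$. Fix a field of coefficients, and let $p$ and $q$ be the largest degrees in which $\tilde\Omega$ and $F_0$ have nonzero homology. In the Serre spectral sequence the term $H_p(\tilde\Omega)\otimes H_q(F_0)$ survives, so $H_{p+q}(\mathbb R^n)\ne0$ and $p=q=0$.

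Since the field is arbitrary, $\tilde\Omega$ is acyclic, hence contractible. It follows that $\pi_1(\Omega)$ has no torsion [8, Proposition 2.45], so it is trivial. Thus $\Omega$ is contractible. All homotopy groups of $S_a$ now vanish, and $S_a$, being a neighbourhood retract, is contractible.

(3) Put $v(a)=\min_{S_a}\varphi$. A minimiser satisfies (2.1) with all $\lambda_i=1$. By Remark 2.1, $v$ has an affine minorant on $\Omega$ which is exact at $a$. The supremum of these minorants is a convex extension of $v$ to $\mathbb R^l$.

Hence $v$ is bounded above on $[a,b]\cap\Omega$ for any $a,b\in\Omega$. By coercivity this intersection is closed in $[a,b]$. It is also open, so it equals $[a,b]$. ∎

## 4. Smooth infine constraints

For smooth $h$, condition (R) says that $h$ is a submersion. Each $S_a$ is then a manifold of dimension $k$.

DEFINITION 4.1. The map $h$ is *globally affine* if there is a diffeomorphism $\Phi:\Omega\times\mathbb R^k\to\mathbb R^n$ such that $h(\Phi(a,z))=a$.

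THEOREM 4.1. *Let $h$ be smooth, infine and irredundant, with $k\ge1$. The following statements are equivalent:*

(a) (P) *holds for some coercive locally Lipschitz $f$, with any number of components.*

(b) (P) *holds for some coercive smooth real-valued $f$.*

(c) *There are a compact contractible smooth $k$-manifold $M$ and a diffeomorphism $\Phi:\Omega\times\operatorname{int}M\to\mathbb R^n$ such that $h(\Phi(a,z))=a$.*

*Moreover, $(f;h)$ is invex-infine for some coercive locally Lipschitz $f$ if and only if* (c) *holds and $\Omega$ is convex. In that case $f$ can be taken smooth and real-valued.*

PROOF. The implication (b) ⇒ (a) is clear.

(a) ⇒ (c). Lemma 3.1 and a partition of unity give a smooth function $C$ on $\Omega$ such that the closed set $G=\{\varphi\ge C\circ h\}$ contains no Kuhn-Tucker point. For $x\in G$ the set $\partial\varphi(x)$ misses the row space of $Dh(x)$. By separation and a partition of unity there is a smooth vector field $Y$, tangent to the fibres of $h$, such that $\langle u,Y(x)\rangle>1$ for $x\in G$ and $u\in\partial\varphi(x)$.

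Let $(\theta_j)$ be a locally finite partition of unity with compact supports. Put $\rho=\sum\theta_j\varphi_j$, where $\varphi_j$ is a mollification of $\varphi$. Then

$$Y\rho=\sum\theta_j\,Y\varphi_j+\sum(Y\theta_j)(\varphi_j-\varphi).$$

If the mollifications are fine enough, then $|\rho-\varphi|\le1$ everywhere and $Y\rho>0$ on $G$.

Set $\psi=\rho-C\circ h-2$. Then $Y\psi>0$ on $\{\psi\ge-1\}$, and $h$ is proper, as a map into $\Omega$, on each sublevel set of $\psi$. Hence $N=\{\psi\le0\}$ is a manifold with boundary, and $h$ is a proper submersion on both $N$ and $\partial N$. By Ehresmann's theorem $N\to\Omega$ is a bundle with compact fibre $M$. It is trivial because $\Omega$ is contractible.

The flow of $Y/Y\psi$ identifies $\{\psi>-1\}$ with $\partial N\times(-1,\infty)$, preserving $h$. Compress $(-1,\infty)$ onto $(-1,0)$ by a diffeomorphism which is the identity near $-1$. This identifies $\mathbb R^n$ with $\operatorname{int}N=\Omega\times\operatorname{int}M$ over $\Omega$. By Theorem 3.1, $M$ is contractible.

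(c) ⇒ (b). Choose a smooth proper function $\theta:\operatorname{int}M\to[0,\infty)$ which vanishes outside an open collar and has positive derivative along the collar lines. Choose a smooth proper function $v:\Omega\to[0,\infty)$. Then

$$f(\Phi(a,z))=v(a)+\theta(z)$$

is coercive. Its Kuhn-Tucker points correspond to zeros of $\theta$, so they are minimisers.

If $\Omega$ is convex, take $v$ convex as well. Given $(a_0,z_0)$ and $(a,z)$, choose a tangent vector $\zeta$ at $z_0$ with $d\theta(\zeta)=\theta(z)-\theta(z_0)$ if $\theta(z_0)>0$, and take $\zeta=0$ otherwise. Then $\eta=D\Phi(a_0,z_0)(a-a_0,\zeta)$ shows that $(f;h)$ is invex-infine. The converse follows from (a) ⇒ (c) and Theorem 3.1(3). ∎

Thus $h$ is globally affine as soon as one feasible set is diffeomorphic to $\mathbb R^k$.

Suppose now that $f$ is smooth too, and write $df$ for the differential of its restriction to $S_a$. Let $\Delta$ be the standard simplex of $\mathbb R^m$. Put

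$$\mathcal K=\Big\{(x,\lambda)\in S_a\times\Delta:\sum\lambda_i\,df_i(x)=0\Big\},$$

and let $E$ be the projection of $\mathcal K$ to $S_a$.

DEFINITION 4.2. Problem $(\mathrm{VOP})_a$ is *nondegenerate* if

(N1) for the relative interior $\Delta'$ of each face of $\Delta$, including $\Delta$ itself, the map $(x,\lambda)\mapsto\sum\lambda_i\,df_i(x)$ on $S_a\times\Delta'$ is transverse to the zero section of $T^*S_a$;

(N2) at the points of $E$, the map $x\mapsto df(x)$ is transverse to the manifolds of linear maps of fixed rank.

By the parametric transversality theorem [9], both conditions hold for $f(x)+Ax$ for almost every matrix $A$. We do not claim that such a perturbation preserves (P).

LEMMA 4.1. *Let $F$ be a contractible $k$-manifold without boundary. Let $\Psi:F\to[0,\infty)$ be smooth and proper, with no critical point outside the nonempty set $Z=\Psi^{-1}(0)$. Then $Z$ is connected, and it is contractible if it is a neighbourhood retract. Moreover, $F$ is diffeomorphic to $\mathbb R^k$ in each of the following cases:*

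(1) *$Z$ lies in an open set diffeomorphic to $\mathbb R^k$;*

(2) *$k\ge5$ and $F\setminus Z$ is connected and simply connected.*

PROOF. Take the flow of a complete positive multiple of $-\operatorname{grad}\Psi$. It shows that the sets $\{\Psi\le t\}$, $t>0$, are deformation retracts of $F$. They form a basis of compact neighbourhoods of $Z$, which gives the first assertions.

The flow carries every compact set into any given neighbourhood of $Z$, so (1) follows from (E1). It also identifies $F\setminus Z$ with $\Psi^{-1}(1)\times(0,\infty)$, with $\Psi$ as second coordinate, so (2) follows from (E2). ∎

THEOREM 4.2. *Let $h$ be smooth, infine and irredundant, let $f$ be coercive and locally Lipschitz, and assume* (P). *Then $h$ is globally affine in each of the following cases:*

(1) *$k\le3$.*

(2) *$f$ and $h$ are real analytic, and either $m=1$, or $(f;h)$ is invex-infine, or some $(\mathrm{VOP})_a$ is KT-invex-infine at all its feasible points.*

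(3) *$f$ is smooth, some $(\mathrm{VOP})_a$ is nondegenerate, and $m<k$.*

PROOF. (1) If $k=0$, then $h$ is a local diffeomorphism whose fibres are single points by Theorem 3.1. If $1\le k\le3$, the manifold $M$ of Theorem 4.1 is a ball. For $k=3$ this is the Poincaré conjecture [15].

From now on $k\ge4$, and we write $F=S_a$.

(2) By Remark 2.1, for a suitable $a$ all critical points of $\varphi$ on $F$ are minimisers. Apply Lemma 4.1 to $\Psi=\varphi-\min_F\varphi$. The compact real analytic set $Z$ is triangulable [11], hence contractible. A compact real analytic set of dimension $j$ has $H_j(Z;\mathbb Z/2)\ne0$ by [1]. Therefore $Z$ is a point, and Lemma 4.1(1) applies.

(3) By (N1), $\mathcal K$ is a manifold with corners of dimension $m-1$. Its interior, given by $\lambda>0$, is dense in it. Thus $E$ is the closure of the set of Kuhn-Tucker points in $F$. By Lemma 3.1, $E$ and $\mathcal K$ are compact.

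A limit of efficient points is weakly efficient, and every weakly efficient point belongs to $E$ by Gordan's theorem. So $E$ is exactly the weakly efficient set.

Choose a dense sequence $(x^j)$ in $F$. Choose a smooth function $\chi$ which vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$ and tends to infinity. For sufficiently small $\varepsilon_j>0$ the series

$$\Psi(x)=\sum_j\varepsilon_j\prod_{i=1}^m\chi\big(f_i(x)-f_i(x^j)\big)$$

converges locally uniformly with all derivatives. It is proper by coercivity, and its zero set is $E$. Outside $E$ its differential is a combination of the $df_i$ with strictly positive coefficients, hence is nonzero. Lemma 4.1 applies with $Z=E$. In particular $E$ is connected. So is $\mathcal K$, because the closed map $\mathcal K\to E$ has convex fibres.

Put $\Sigma=\{x\in E:\operatorname{rank}df(x)\le m-2\}$. Over $E\setminus\Sigma$ the multiplier $\lambda\in\Delta$ is unique. The projection from $\mathcal K$ is also an immersion there. Indeed, a tangent vector $(0,\mu)$ satisfies $\sum\mu_i\,df_i=0$ and $\sum\mu_i=0$, which forces $\mu=0$. Hence $E\setminus\Sigma$ is a closed submanifold with corners of $F\setminus\Sigma$. By (N2), the points of $E$ where the rank is $m-j$ lie in a submanifold of codimension

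$$j(k-m+j).\tag{4.1}$$

There are three cases.

(i) $k=4$. By (4.1), $\Sigma$ is empty. So $E$ is a compact contractible submanifold with corners of dimension at most two, that is, a point, an arc or a disc. A tubular neighbourhood of the point, or of a slightly larger open arc or disc, is diffeomorphic to $\mathbb R^4$. Lemma 4.1(1) applies.

(ii) $k\ge5$ and $m\le k-2$. Then $\dim\mathcal K\le k-3$, so paths and discs in general position miss $E$. Lemma 4.1(2) applies.

(iii) $k\ge5$ and $m=k-1$. Now $\dim\mathcal K=k-2$, so $F\setminus E$ is connected. By (4.1), $\Sigma$ has codimension at least six in $F$. Its preimage in $\mathcal K$ lies in manifolds of dimensions

$$k-j(j+1)+(j-1)\le k-5\qquad(j\ge2).$$

Removing this preimage does not disconnect the interior of $\mathcal K$. Nor does it remove the facets of $\mathcal K$, which have dimension $k-3$. Facets exist, because a minimiser of $f_1$ on $F$ gives a boundary point of $\mathcal K$. Thus $E_0=E\setminus\Sigma$ has codimension two, connected interior and a smooth boundary point.

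Any loop in $F\setminus E$ bounds a singular disc in $F$. In general position this disc misses $\Sigma$ and $\partial E_0$, and crosses the interior of $E_0$ transversally in finitely many points. So the loop is a product of conjugates of small circles linking $E_0$.

Each such circle can be slid along $E_0$ to a smooth boundary point. There $E$ is locally a half-space of $\mathbb R^{k-2}\subset\mathbb R^k$, so the circle slips off and contracts in $F\setminus E$. Hence $F\setminus E$ is simply connected, and Lemma 4.1(2) applies. ∎

## 5. Infine constraints which are not affine

THEOREM 5.1. *Let $k\ge4$, $l\ge1$ and $n=k+l$. In each of the following classes there is a pair $(f;h)$ satisfying* (R) *and* (P), *with $f$ coercive and $\Omega=\mathbb R^l$, for which no $S_a$ is homeomorphic to $\mathbb R^k$:*

(1) *$m=1$, $h$ is real analytic, $f$ is smooth and $(f;h)$ is invex-infine;*

(2) *$m=2$ and both $f$ and $h$ are real analytic;*

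(3) *$m$ is any given integer with $m\ge k$, the data are smooth, and every $(\mathrm{VOP})_a$ is nondegenerate.*

For part (3) we need a lemma. Let $D\subset\mathbb R^q$ be compact. Suppose that $d=\operatorname{dist}(\cdot,D)$ is smooth on $\{0<d<2\delta\}$, with Hessian bounded by $H$. Let $\mathbb B$ be the closed unit ball, and let $c_1,\dots,c_m\in\mathbb R^q$ satisfy

$$\mathbb B\subset Q:=\operatorname{co}\{c_i\}\subset\kappa\mathbb B.\tag{5.1}$$

Put $\gamma(w)=\max_i\langle c_i,w\rangle$, so that $\gamma(w)\ge\|w\|$. We consider smooth functions $v$ on $\{d<\delta\}$ such that

$$\begin{aligned}&v=d^2&&\text{where }d\ge\varepsilon/4,\\&0\le v\le\varepsilon^2\ \text{ and }\ \|\nabla v\|<\varepsilon&&\text{where }d\le\varepsilon/4.\end{aligned}\tag{5.2}$$

An example is $v_0=\varepsilon^2\chi_0(d/\varepsilon)$. Here $\chi_0\ge0$ is smooth, constant near $0$, equal to $t^2$ for $t\ge1/4$, and satisfies $0\le\chi_0'\le1/2$ on $[0,1/4]$.

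LEMMA 5.1. *Let $\varepsilon$ be sufficiently small in terms of $\delta,H,\kappa$. If $\|\nabla v(y)\|\le\kappa\varepsilon$, then $v(y)\le\kappa^2\varepsilon^2$. If $-\nabla v(y)\in\varepsilon\operatorname{int}Q$, then*

$$v(y+w)+\varepsilon\gamma(w)>v(y)$$

*whenever $w\ne0$ and $d(y+w)<\delta$.*

PROOF. The first hypothesis and (5.2) give $d(y)\le\kappa\varepsilon$ and $v(y)\le\kappa^2\varepsilon^2$.

Suppose that the second conclusion fails. Then $\|w\|\le\kappa^2\varepsilon$, so $d\le2\kappa^2\varepsilon$ on $[y,y+w]$. The function $\psi(t)=v(y+tw)+t\varepsilon\gamma(w)$ satisfies $\psi'(0)>0$ and $\psi(1)\le\psi(0)$. Hence $\psi'$ has a first zero $t_0$, and $\psi''(t_0)\le0$.

At $y+t_0w$ we have $\langle\nabla v,w\rangle\le-\varepsilon\|w\|$. By (5.2), $v=d^2$ near this point, and $|\langle\nabla d,w\rangle|\ge\|w\|/(4\kappa^2)$ there. Therefore

$$\psi''(t_0)\ge\Big(\frac1{8\kappa^4}-4\kappa^2H\varepsilon\Big)\|w\|^2>0,$$

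a contradiction. ∎

PROOF OF THEOREM 5.1. Let $F$ be the interior of a compact contractible $k$-manifold whose boundary is not simply connected. Then $F$ is not simply connected at infinity, so it is not homeomorphic to $\mathbb R^k$. By (E2) there is a diffeomorphism $\Phi:\mathbb R^l\times F\to\mathbb R^n$. Given functions $\bar f_i$ on $F$, set

$$h(\Phi(a,z))=a,\qquad f_i(\Phi(a,z))=\|a\|^2+\bar f_i(z).$$

Then (R) holds. It remains to choose $F$ and suitable proper functions $\bar f_i$ which are bounded below.

There is a compact contractible smooth domain $M_0\subset\mathbb R^k$ whose boundary is not simply connected. For $k=4$ take Mazur's manifold, whose double is $S^4$ [13]. For $k\ge5$ follow Newman [17] and remove from $S^k$ an open regular neighbourhood of a finite acyclic 2-complex which is not simply connected. Until the case $m=k$ below, let

$$F=\{z:\operatorname{dist}(z,M_0)<\delta\}$$

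with $\delta$ small. By Whitney's analytic approximation theorem [9, Chapter 2], $\Phi$ can be taken real analytic.

(1) Apply Theorem 4.1.

(2) Approximate the collar function in the proof of Theorem 4.1, in the strong $C^1$ topology, by a proper analytic function $\theta$ whose critical values lie in $[-1,2]$. Put $\bar f=((\theta+1)^2,(\theta-2)^2)$. At a Kuhn-Tucker point either $d\theta=0$ or $-1<\theta<2$. Every point with $-1\le\theta\le2$ is efficient.

(3) We use objectives of the form

$$\bar f_i=\Theta(\rho)+\varepsilon\langle c_i,g\rangle,\qquad \rho:F\to[0,\delta^2),\quad g:F\to\mathbb R^q.\tag{5.3}$$

Here $\Theta:[0,\delta^2)\to[0,\infty)$ is a fixed diffeomorphism, equal to the identity near $0$, with $\Theta'\ge1$. Normalise $\sum\lambda_i=1$ and put $p=\varepsilon\sum\lambda_ic_i$. The Kuhn-Tucker condition gives

$$\Theta'(\rho)\,d\rho+\langle p,dg\rangle=0,\qquad p\in\varepsilon\operatorname{int}Q.\tag{5.4}$$

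In both constructions below, the left side of (5.4) is transverse to zero as a function of $(z,p)$ for $\|p\|\le\kappa\varepsilon$. Parametric transversality then gives (N1) after a generic small common translation of the $c_i$. We choose the $c_i$ with enough room for (5.1) to survive this translation.

*The case $m\ge k+1$.* Take $q=k$, $D=M_0$, $g(z)=z$ and $\rho=v_0$. By (5.4), $\|\nabla v_0\|\le\kappa\varepsilon$ at a Kuhn-Tucker point. For small $\varepsilon$, $\Theta$ is therefore the identity near the value of $\rho$ there. Since $\Theta(t)\ge t$, Lemma 5.1 shows that the point is efficient. The left side of (5.4) is a submersion in $p$. The rank of $d\bar f$ is everywhere $k$, so (N2) holds.

*The case $m=k$.* We take $q=k-1$ and proceed in four steps.

*Step 1: construction.* Drill a tunnel along a trefoil-knotted arc through a ball in the half-space $\{y_1>0\}$ of $\mathbb R^3$. The remaining set $X$ is a trefoil exterior. Close the tunnel with a horizontal plate $\{|t|\le b(y_1,y_2)\}$, where $t$ is the third coordinate and the smooth function $b\ge0$ vanishes exactly on a central disc. Join the outer boundary of $X$ to the plane $y_1=0$ by a solid cylinder parallel to the $y_1$-axis. Round the edges in $\{y_1>0\}$ and call the result $D_0$. Put

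$$D=\{(Y,y_2,t)\in\mathbb R^{k-3}\times\mathbb R^2:(\|Y\|,y_2,t)\in D_0\},$$

and write its coordinates as $y=(u,t)$.

Seen from outside, $D$ is bounded by a compact smooth hypersurface, two sheets of which coincide on the flat part of the plate. Hence $d$ has the properties required in Lemma 5.1 for small $\delta$.

On a slightly smaller open central disc choose a smooth map into the unit disc of $\mathbb R^2$ which has a single, regular zero and has norm one outside a smaller concentric closed disc. Substituting $(\|Y\|,y_2)$ gives an open set $P\subset\mathbb R^{k-2}$, a compact set $K\subset P$ and a map $\tau:P\to\mathbb R^2$. This map has $0$ as a regular value and satisfies $\|\tau\|=1$ off $K$. For small $\delta$ we have $d(u,t)=|t|$ when $u\in P$ and $|t|\le\delta$.

Choose a cut-off function $\omega:P\to[0,1]$ with compact support, equal to one on an open set $P_1\supset K$. Put $v=\omega(u)t^2+(1-\omega(u))v_0$ on $P\times(-\delta,\delta)$, and $v=v_0$ elsewhere. Then (5.2) holds for small $\varepsilon$.

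Define $F$ by gluing

$$F_1=\{(y,\zeta)\in\mathbb R^{k-1}\times\mathbb R:\ d(y)<\delta,\ v(y)+\zeta^2<\delta^2,\ y\notin K\times[-\delta,\delta]\}$$

to

$$F_2=\{(u,\xi)\in P_1\times\mathbb R^2:\ \|\xi\|<\delta\}$$

over $P_1\setminus K$, by the rule

$$t=\langle\tau(u),\xi\rangle,\qquad\zeta=\langle\tau(u)^\perp,\xi\rangle.$$

Here $\perp$ denotes rotation through a right angle. On $F_1$ put $\rho=v(y)+\zeta^2$ and $g=y$. On $F_2$ put $\rho=\|\xi\|^2$ and $g=(u,\langle\tau(u),\xi\rangle)$. These definitions agree on the overlap. The function $\Theta(\rho)$ is proper and $g$ is bounded.

*Step 2: topology.* The manifold $F$ is the interior of the compact manifold $M$ obtained by allowing $\rho=\delta^2$. Let $M^+$ be the 4-manifold obtained in the same way from $D_0$ within $\{y_1\ge0\}$.

The part of $M^+$ away from the central disc is homeomorphic to $X\times[-1,1]$. The part over the disc is a 2-handle, attached along a meridian of the trefoil in the torus $\partial X\times\{0\}$. A meridian normally generates $\pi_1(X)$ and generates $H_1(X)=\mathbb Z$. So $M^+$ is simply connected and acyclic, hence contractible.

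In the coordinates of the handle, the framing induced by the torus is $\tau$, which winds once. Thus $\partial M^+$ comes from the double of $X$ by surgery with coefficient $\pm1$ relative to the torus. Such a surgery amounts to cutting along the torus and regluing by a Dehn twist [10] (compare [6]). The torus is incompressible in both copies of $X$, so $\pi_1(\partial M^+)$ contains the trefoil group.

The set $B=M^+\cap\{y_1=0\}$ is a 3-ball in $\partial M^+$. The manifold $M$ is $M^+\times S^{k-4}$ with the spheres over the points of $B$ collapsed. A strong deformation retraction of $M^+$ onto $B$ induces one of $M$, so $M$ is contractible. Also $\partial M^+\setminus\operatorname{int}B$ is a retract of $\partial M$, so $\partial M$ is not simply connected.

*Step 3: efficiency.* Let $z$ satisfy (5.4), and write $p=(p_u,p_t)$. In $F_1$ we get $\zeta=0$ and $\|\nabla v\|\le\kappa\varepsilon$. In $F_2$ we get $\|\xi\|\le\kappa\varepsilon/2$. In either case $\rho(z)\le\kappa^2\varepsilon^2$, so $\Theta$ may be ignored near $z$.

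Suppose that $\bar f(z')\leqq\bar f(z)$, and put $w=g(z')-g(z)$. Then

$$\rho(z')+\varepsilon\gamma(w)\le\rho(z).\tag{5.5}$$

So $\Theta$ may also be ignored at $z'$, and $\|w\|\le\kappa^2\varepsilon$. If both points lie in $F_1$, Lemma 5.1 gives $w=0$, and then $\bar f(z')=\bar f(z)$.

Otherwise, for small $\varepsilon$, both points lie in $F_2$, over a small neighbourhood of $K$. Write $z=(u,\xi)$ and $z'=(u+\alpha,\xi+\beta)$. By (5.5),

$$\varepsilon\|\alpha\|\le\|\xi\|^2-\|\xi+\beta\|^2\le\kappa\varepsilon\|\beta\|.$$

The function $L=\sum\lambda_i\bar f_i$ is stationary at $z$. Hence

$$L(z')-L(z)=\|\beta\|^2+p_t\langle\tau(u+\alpha)-\tau(u),\beta\rangle+p_t\langle\tau(u+\alpha)-\tau(u)-D\tau(u)\alpha,\xi\rangle.$$

Since $|p_t|\le\kappa\varepsilon$ and $\|\alpha\|\le\kappa\|\beta\|$, the right side is at least $(1-O(\varepsilon))\|\beta\|^2\ge0$. As $\lambda>0$, again $\bar f(z')=\bar f(z)$. So $z$ is efficient.

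*Step 4: nondegeneracy.* The bound $\rho\le\kappa^2\varepsilon^2$ holds at every solution of the equation in (5.4) with $\|p\|\le\kappa\varepsilon$. So we may continue to ignore $\Theta$.

In $F_1$ the left side of (5.4) is $(\nabla v+p,\,2\zeta)$, a submersion in $(p,\zeta)$. In $F_2$ it is

$$(p_u+p_tD\tau^{T}\xi,\ 2\xi+p_t\tau),$$

a submersion in $(p_u,\xi)$. This gives (N1), as explained above.

The $c_i$ are the vertices of a simplex, so $\bar f$ is the image of $(g,\rho)$ under a linear isomorphism. In $F_1$ the Jacobian of $(g,\rho)$ has an identity block of order $k-1$ with Schur complement $2\zeta$. In $F_2$ it has an identity block of order $k-2$, and the Schur complement is the $2\times2$ matrix with rows $\tau(u)$ and $2\xi$.

Thus in $F_1$, and in $F_2$ wherever $\tau\ne0$, the rank drops by at most one and the determinant vanishes transversally. At a point of $E$ with $\tau=0$ we have $\xi=0$, and $(u,\xi)\mapsto(\tau(u),2\xi)$ is a submersion there. This proves (N2). ∎

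Theorems 4.2 and 5.1 together give the following answer to our question.

COROLLARY 5.1. *Let $m\ge1$ and $1\le l\le n$. The following statements are equivalent:*

(a) *Every smooth irredundant infine map $h:\mathbb R^n\to\mathbb R^l$ which satisfies* (P) *with some smooth coercive $f:\mathbb R^n\to\mathbb R^m$, at least one of the problems $(\mathrm{VOP})_a$ being nondegenerate, is globally affine.*

(b) *$n-l\le3$ or $m<n-l$.*
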